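# Local Superlinear Convergence of Sequential Programming for Non-smooth State Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order sequential programming (SP) method of Ito and Kunisch is analyzed for control problems whose state equation contains a piecewise smooth nonlinearity, such as $|y|$ or $\max(0,y)$. No smoothing is used, and the optimal state may lie on a kink on a set of positive measure. The generalized derivative in each linearization is taken from the preceding subproblem. The subproblems, which may be nonconvex, are solved exactly within a fixed move limit.

For unconstrained distributed control of an elliptic equation in dimension $d\le3$ we prove local Q-superlinear convergence in function space. The assumptions are quadratic growth and that the source term differs almost everywhere from the values of the nonlinearity at its kinks. Without the latter condition the method can cycle. For analytic source terms of this kind the order of convergence exceeds one. Neither result restricts the level sets of the state. For constrained, sparse and bilinear controls we prove local R-superlinear convergence under quadratic growth, constraint qualifications, and a level set condition which is imposed only where the adjoint state is small or has the unfavorable sign. Under this condition the order in the distributed case is at least $1+2/(d+4)$.

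**Key words:** Sequential linearization, non-smooth state equation, quadratic growth, superlinear convergence, optimal control.

## 1 Introduction

This paper is concerned with the fast solution of problems such as

$$\min\ \tfrac12\|y-z\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2\quad\text{subject to}\quad-\Delta y+g(y)=u+f,\tag{1.1}$$

where $g$ has finitely many kinks $c_i$. We use the second order SP method of Ito and Kunisch [IK, Algorithm 2], which in finite dimensions is Robinson's linearly constrained Lagrangian method [R]. It linearizes the constraint and adds the linearization error, weighted by the current multiplier, to the cost. Since no second derivatives appear, the method can be formulated for non-smooth $g$. The convergence theory in [IK, IzK], however, requires the constraint to have a Lipschitz continuous derivative. In [IK, Example 4.3] variants of the method are tested with $g(y)=|y|$, and it is noted that the theory does not apply.

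The optimality system of (1.1) contains the multivalued derivative of $g$. In [CCMW] a semi-smooth Newton method is applied to its discretization as a feasibility study, and [WW] proposes a decomposition into smooth branch problems. The second order conditions in [N] rest on the structural assumption $|\{0<|y^*|<s\}|\le Cs$. But an optimal state can have arbitrary level sets, and it can remain on a kink for an open set of targets (Example 5.1). For complementarity constraints in finite dimensions, fast convergence is known if the non-smooth structure is kept in the subproblem [S, Nu]. There only finitely many smooth pieces meet at the solution, which fails in function space. We are not aware of a superlinear convergence theorem in function space for such degenerate solutions.

We prove the following local results at minimizers with quadratic growth.

- For (1.1) with $d\le3$ the SP method converges Q-superlinearly if $f\ne g(c_i)$ almost everywhere (Theorem 3.1). This condition cannot be omitted (Example 5.3).
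- If, moreover, $f$ is analytic, or Hölder continuous with a polynomial sublevel bound, the order exceeds one (Theorem 3.2). Thus accuracy $\varepsilon$ is reached in $O(\log\log\frac1\varepsilon)$ steps, whatever the level sets of $y^*$ are. Newton's method for the state equation alone has no such property (Example 5.2).
- For general convex control costs and bilinear controls the convergence is R-superlinear under the hypotheses (H1)–(H3) of Section 4 (Theorem 4.1). For (1.1), hypothesis (H3) yields the order $1+2/(d+4)$ (Theorem 4.2).

The proofs use the fact that the linearization error at a kink has a sign. Its integral against the adjoint state is therefore essentially a weighted norm, and this integral is controlled by the optimality system of the preceding subproblem. This takes the place of the smoothness of the constraint.

The initial data must include an approximation of the generalized derivative at the solution, which plays the role of a second multiplier. The subproblems have a linear state equation, but they are non-smooth and in general nonconvex. We do not prove quadratic convergence, and we do not claim that the orders are sharp.

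Section 2 states the method and estimates the linearization error. Section 3 treats distributed control, and Section 4 treats general controls. Section 5 contains examples.

## 2 Sequential programming

Let $\Omega$ be a finite measure space. We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2$. Let $A$ be a closed, densely defined operator in $L^2$ with a real point in its resolvent set. We assume that $V=D(A)$ and $W=D(A^*)$ are compactly embedded in $L^\infty$. This holds for $-\Delta$ with Dirichlet or Neumann conditions on a bounded smooth or convex domain of dimension $d\le3$, and for $d/dt$ with a homogeneous initial condition. For $x=(y,u)\in X=V\times X_2$, with $X_2$ a Hilbert space, we consider

$$\min\ F(x)=\tfrac12\|y-z\|_2^2+F_2(u)\quad\text{subject to}\quad E(x)=Ay+g(y)+yB_1u-B_0u-f=0.\tag{P}$$

Here $z,f\in L^2$ and $B_0,B_1\in\mathcal L(X_2,L^2)$. The functional $F_2$ is proper, convex and lower semicontinuous, and may contain control constraints. Further,

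$$g(t)=g_0(t)+\sum_{i=1}^k\gamma_i|t-c_i|,$$

where $g_0'$ is locally Lipschitz continuous, $\gamma_i\ne0$, and the $c_i$ are distinct. The map $E:X\to L^2$ is weakly sequentially continuous and Lipschitz continuous on bounded sets.

Set $|x|_0^2=\|y\|_2^2+\|u\|^2$, and scale the Hilbert norm of $X$ so that $|x|\ge\max(|x|_0,\|y\|_\infty)$. Let $x^*=(y^*,u^*)$ be a feasible point with finite cost $F^*$, and let $U_s$ be the closed ball of radius $s$ around $x^*$. Throughout we assume that for some $\kappa>0$

$$F(x)\ge F^*+\kappa|x-x^*|^2\quad\text{for all }x\in U_\epsilon\text{ with }E(x)=0.\tag{QG}$$

We take $\epsilon\le1$ so small that the intervals $[c_i-\epsilon,c_i+\epsilon]$ are disjoint.

A *slope* at $y$ is a measurable selection $\xi$ of Clarke's subdifferential $\partial g(y)$. That is, $\xi=g_0'(y)+\sum_i\gamma_i\xi^i$ with $\xi^i\in\partial|\cdot|(y-c_i)$ a.e. We put

$$G(x,\xi)(h,v)=Ah+\xi h+hB_1u+yB_1v-B_0v,\qquad L(x,\lambda)=F(x)+(\lambda,E(x)).$$

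We fix $\lambda^*\in W$ and a slope $\xi^*$ at $y^*$ such that

$$0\in\partial F(x^*)+G(x^*,\xi^*)^*\lambda^*.\tag{2.1}$$

Their existence is proved in Section 3 and assumed in Section 4.

**Algorithm: Sequential Programming**

1. Choose $\rho>0$, $x_0\in X$, $\lambda_0\in L^2$ and a slope $\xi_0$ at $y_0$.
2. Set $G_n=G(x_n,\xi_n)$, $\ell_n(x)=E(x_n)+G_n(x-x_n)$ and $R_n=E-\ell_n$. Let $x_{n+1}$ solve
$$\min\ F(x)+(\lambda_n,R_n(x))\quad\text{subject to}\quad\ell_n(x)=0,\quad|x-x_n|\le\rho.\tag{2.2}$$
3. Choose $\lambda_{n+1}\in L^2$ and a slope $\xi_{n+1}$ at $y_{n+1}$ such that
$$0\in\partial F(x_{n+1})+G_{n+1}^*\lambda_n+G_n^*(\lambda_{n+1}-\lambda_n).\tag{2.3}$$
Return to Step 2.

This is Algorithm 2 of [IK], supplemented by a move limit and a rule for the slope. Our results hold for every admissible choice in Steps 2 and 3.

On its feasible set the cost in (2.2) equals $L(x,\lambda_n)$. By weak lower semicontinuity, (2.2) has a solution whenever it has a feasible point of finite cost.

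Step 3 can be carried out if the move limit is inactive and $\ell_n(\operatorname{dom}F)=L^2$. To see this, split each $\gamma_i\lambda_n$ into its positive and negative parts. Replace the concave terms $-\int(\gamma_i\lambda_n)^-|y-c_i|$ of $L(\cdot,\lambda_n)$ by affine majorants which touch at $y_{n+1}$, and linearize the $C^1$ terms of $(\lambda_n,E)$ at $x_{n+1}$. Then $x_{n+1}$ solves the resulting convex problem, and the multiplier rule of convex analysis gives (2.3).

### 2.1 The linearization error

We use the notation

$$e_n=x_n-x^*,\qquad p_n=\lambda_n-\lambda^*,\qquad\zeta_n=\|\lambda^*(\xi_n-\xi^*)\|_{V^*},$$

$$G_*=G(x^*,\xi^*),\qquad R_*(x)=E(x)-G_*(x-x^*),\qquad\Lambda(x)=L(x,\lambda^*)-F^*.$$

Generic constants $C$ do not depend on $\rho$ or on the iterates. By (2.1) and the convexity of $F$ we have $\Lambda(x)\ge(\lambda^*,R_*(x))$. Since $R_n(x)=R_*(x)-R_*(x_n)-(G_n-G_*)(x-x_n)$, it follows that

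$$(\lambda^*,R_n(x))\le\Lambda(x)-(\lambda^*,R_*(x_n))+C(\zeta_n+|e_n|)\,|x-x_n|.\tag{2.4}$$

Let $\varsigma=\operatorname{sgn}\gamma_i$ on $\{|y^*-c_i|\le\epsilon\}$, and $\varsigma=0$ elsewhere. Define

$$N_s=\bigcup_i\{|y^*-c_i|\le s\},\qquad Z=N_0,\qquad m(\delta,s)=|N_s\cap\{\varsigma\lambda^*\le\delta\}|.$$

**Lemma 2.1.** *Let $x,\hat x\in U_s$ with $s\le\epsilon$, let $\hat\xi$ be a slope at $\hat y$, and set $R=E(x)-E(\hat x)-G(\hat x,\hat\xi)(x-\hat x)$. Then*

$$\|R\|_2\le Cs,\qquad\|R\|_2^2\le Cs\,(\|R\|_1+s^2).\tag{2.5}$$

*If $0<\delta\le1$ and $\|\mu-\lambda^*\|_\infty\le\delta$, then, with $C$ independent of $\delta$,*

$$\delta\|R\|_1\le(\mu,R)+Cs\,\big(s+m(0,s)+\delta\,m(2\delta,s)\big).\tag{2.6}$$

*Proof.* We have $R=r+b$ with $\|b\|_2\le Cs^2$ and

$$r=\sum_i\gamma_i\big(|y-c_i|-\hat\xi^i(y-c_i)\big).$$

The $i$-th bracket is nonnegative and bounded by $4s$, and it vanishes where $|y^*-c_i|>s$. Hence $r$ is supported in $N_s$ and $\varsigma r=|r|\le Cs$. This gives (2.5).

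Moreover, $\delta|r|-\mu r\le(2\delta-\varsigma\lambda^*)|r|$. The right-hand side is nonpositive where $\varsigma\lambda^*>2\delta$, at most $C\delta s$ where $0<\varsigma\lambda^*\le2\delta$, and at most $Cs$ where $\varsigma\lambda^*\le0$. Integration over $N_s$ gives (2.6). ∎

## 3 Distributed control

In this section we consider (1.1) with $\beta>0$. Thus $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded smooth domain, $A=-\Delta$ with Dirichlet or Neumann conditions, $B_0=I$, $B_1=0$ and $F_2=\frac\beta2\|\cdot\|_2^2$. The function $g$ need not be monotone.

We first recall the strong stationarity argument, cf. [CCMW]. The state $y^*$ is a local minimizer of $J(y)=F(y,Ay+g(y)-f)$ on $V$. Set $\lambda^*=\beta u^*$. Let $\bar\xi$ be the midpoint of $\partial g(y^*)$, and let $\gamma=\gamma_i$ on $\{y^*=c_i\}$ and $\gamma=0$ off $Z$. The inequalities $J'(y^*;\pm h)\ge0$ give

$$|(y^*-z,h)+(\lambda^*,Ah+\bar\xi h)|\le\int_\Omega\gamma\lambda^*|h|\quad\text{for all }h\in V.$$

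By density, the linear functional on the left is represented by some $w\in L^2$ with $|w|\le\gamma\lambda^*$. Hence $\lambda^*\in V$ and $\varsigma\lambda^*\ge0$ on $Z$. Condition (2.1) holds with $\xi^*=\bar\xi-w/\lambda^*$, where $0/0=0$.

Our only hypothesis besides (QG) is

$$f\ne g(c_i)\quad\text{a.e. on }\{y^*=c_i\},\qquad i=1,\dots,k.\tag{A}$$

Since $\Delta y^*=0$ a.e. on $\{y^*=c_i\}$, we have $\lambda^*=\beta(g(c_i)-f)$ there. So (A) is equivalent to $m(0,0)=0$. By continuity of the measure from above, (A) implies that the nondecreasing function

$$\nu(t)=\inf_{0<\delta\le1}\Big\{\frac{t+m(0,t)}\delta+m(2\delta,t)\Big\}\ \ge\ t$$

tends to zero as $t\to0$.

### 3.1 Superlinear convergence

For every $x$ the point $(y,u+E(x))$ is feasible, and its cost is

$$F^*+\Lambda(x)+\beta(u-u^*,E(x))+\tfrac\beta2\|E(x)\|_2^2.$$

Hence (QG) and Young's inequality yield, for $x$ near $x^*$,

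$$\tfrac\kappa4|x-x^*|^2\le\Lambda(x)+C\|E(x)\|_2^2.\tag{3.1}$$

Since $\Lambda(x)=\frac12\|y-y^*\|_2^2+\frac\beta2\|u-u^*\|_2^2+(\lambda^*,R_*(x))$, it follows that

$$(\lambda^*,R_*(x))\ge-C|x-x^*|^2.\tag{3.2}$$

Set $t_n=|e_n|+\|p_n\|_2$. Let $\rho$ be small, and let $t_n$ and $\zeta_n$ be small compared with $\rho$. The remainder $R_n$ depends only on $y$. Therefore

$$\tilde x=(y^*,u^*-R_n(x^*))$$

is feasible for (2.2), with cost $F^*+(p_n,R_n(x^*))+\frac\beta2\|R_n(x^*)\|_2^2$. Thus $x_{n+1}$ exists. As $E(x_{n+1})=R_n(x_{n+1})$, we obtain

$$\Lambda(x_{n+1})\le(p_n,R_n(x^*)-R_n(x_{n+1}))+\tfrac\beta2\|R_n(x^*)\|_2^2.\tag{3.3}$$

Put $S=t_n+|e_{n+1}|\le3\rho$ and $\mathcal R=\max(\|R_n(x^*)\|_2,\|R_n(x_{n+1})\|_2)$. Then $\mathcal R\le CS$ by (2.5), and (3.1) and (3.3) give

$$\Lambda(x_{n+1})\le CS^2,\qquad|e_{n+1}|^2\le CS\,\mathcal R.$$

For both $x=x^*$ and $x=x_{n+1}$, estimates (2.4) and (3.2) now show that

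$$(\lambda^*,R_n(x))\le CS(S+\zeta_n).$$

We insert this in (2.6) with $\mu=\lambda^*$ and take the infimum over $\delta$. This gives $\|R_n(x)\|_1\le CS\,\nu(S+\zeta_n)$. By (2.5) we have $\mathcal R^2\le CS^2\nu(S+\zeta_n)$, and therefore

$$|e_{n+1}|\le CS\,\nu(S+\zeta_n)^{1/4}.$$

For small $\rho$ the factor multiplying $S$ is at most $\frac12$. Then $|e_{n+1}|\le t_n$, the move limit is inactive, and Step 3 can be carried out.

Subtracting (2.1) from (2.3) we find $p_{n+1}=\beta(u_{n+1}-u^*)$ and, in $V^*$,

$$(A+\xi_n)p_{n+1}+\lambda^*(\xi_{n+1}-\xi^*)+(\xi_{n+1}-\xi_n)p_n=y^*-y_{n+1}.\tag{3.4}$$

Consequently

$$t_{n+1}\le Ct_n\,\nu(2t_n+\zeta_n)^{1/4},\qquad\zeta_{n+1}\le Ct_n.$$

If $t_0+\zeta_0$ is small, induction shows that $t_{n+1}\le t_n/2$ and that $\zeta_n$ stays small. For $n\ge1$ we also have $|e_n|\le t_n\le C|e_n|$. We have proved the following result.

**Theorem 3.1.** *Assume (QG) and (A) for problem (1.1). For every sufficiently small $\rho$ there is $\tau>0$ with the following property. If $t_0+\zeta_0\le\tau$, the algorithm is well defined, the move limit is never active, $t_n\to0$, and*

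$$t_{n+1}\le C\,\nu(Ct_{n-1})^{1/4}\,t_n\qquad(n\ge1).$$

*In particular $(y_n,u_n,\lambda_n)$ converges Q-superlinearly in $H^2\times L^2\times L^2$.*

**Remark 3.1.** If (A) fails, superlinear convergence is recovered under (QG) alone by a more nonlinear subproblem. Let $x_n$ be feasible for (1.1), $\lambda_n=\beta u_n$, and $\xi_n$ any slope at $y_n$. Add

$$\beta\|u-u_n\|_2\|R_n(x)\|_2+\tfrac\beta2\|R_n(x)\|_2^2$$

to the cost in (2.2), and afterwards replace $u_{n+1}$ by $u_{n+1}+E(x_{n+1})$. Where $\ell_n(x)=0$, the new cost lies between $J(y)$ and $J(y)+2\beta\|u-u_n\|_2\|R_n(x)\|_2$. Comparison with $\tilde x$ gives $\kappa|e_{n+1}|^2\le C|e_n|\,\|R_n(x^*)\|_2$. The part $r$ of $R_n(x^*)$ vanishes on $Z$, so

$$\|R_n(x^*)\|_2\le C|e_n|\big(|N_{|e_n|}\setminus Z|^{1/2}+|e_n|\big)=o(|e_n|).$$

### 3.2 Order of convergence

Next we show that minimality and the state equation force a polynomial bound on $m$. The first step is the estimate

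$$|N_s\cap\{\varsigma\lambda^*\le-\delta\}|\le Cs\,\delta^{-5}\qquad\text{for }0<\delta\le1\text{ and }s\delta^{-2}\text{ small}.\tag{3.5}$$

Fix $i$ and choose smooth functions $\chi,\chi_i$ with values in $[0,1]$ as follows. The function $\chi$ equals $1$ on $(-\infty,-1]$ and $0$ on $[-\frac12,\infty)$. The function $\chi_i$ equals $1$ within distance $\epsilon/2$ of $c_i$ and $0$ beyond distance $\epsilon$. Set

$$\psi=\chi(\operatorname{sgn}(\gamma_i)\lambda^*/\delta)\,\chi_i(y^*).$$

Since $H^2\subset W^{1,4}$, we have $\psi\in V$ and $\|\psi\|_V\le C\delta^{-2}$. Adding (3.2) at the two points $(y^*\pm2s\psi,u^*)$ gives

$$\big(\lambda^*,\ g(y^*+2s\psi)+g(y^*-2s\psi)-2g(y^*)\big)\ge-Cs^2\delta^{-4}.$$

The contribution of $g_0$ is $O(s^2)$, and the kinks $c_j$ with $j\ne i$ do not contribute. The second difference of $|\cdot-c_i|$ is nonnegative, and it is at least $2s$ where $\psi=1$ and $|y^*-c_i|\le s$. Since $\gamma_i\lambda^*\le0$ where $\psi\neq0$, (3.5) follows.

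**Theorem 3.2.** *Assume (QG) for problem (1.1). Let $f$ be Hölder continuous on $\bar\Omega$, and suppose that for some $b>0$*

$$|\{|f-g(c_i)|\le t\}|\le Ct^b\qquad\text{for all }t>0\text{ and all }i.\tag{3.6}$$

*Then Theorem 3.1 applies, and $t_{n+1}\le Ct_nt_{n-1}^\alpha$ for some $\alpha>0$. Hence the R-order of convergence is at least $\frac12(1+\sqrt{1+4\alpha})>1$.*

Condition (3.6) holds in particular if $f$ is real analytic near $\bar\Omega$ and is not identically equal to any $g(c_i)$.

*Proof.* Clearly (3.6) implies (A). As $y^*,\lambda^*\in H^2$ are Hölder continuous, Schauder theory gives $y^*\in C^{2,\theta}(\bar\Omega)$ for some $\theta\in(0,\frac12]$. We extend $y^*$ to $\mathbb R^d$ with the same regularity.

Let $s\le\delta\le1$. On $\{|y^*-c_i|\le s,\ |\lambda^*|\le\delta\}$ the state equation gives $|\Delta y^*|\ge|f-g(c_i)|-C\delta$. By (3.6), $|\Delta y^*|\ge\delta$ on this set, apart from a subset of measure $C\delta^b$.

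Cover $\Omega$ by a grid of cubes whose side $l$ is a small multiple of $\delta^{1/\theta}$. If a cube contains a point with $|\Delta y^*|\ge\delta$, then $|\partial_{jj}y^*|\ge\delta/(2d)$ on the whole cube for some $j$. Each segment of the cube in direction $j$ then meets $\{|y^*-c_i|\le s\}$ in a set of length at most $C(s/\delta)^{1/2}$. Summing over the $O(l^{-d})$ cubes and using (3.5), we obtain

$$m(\delta,s)\le C\big(s\delta^{-5}+\delta^b+s^{1/2}\delta^{-1/2-1/\theta}\big).$$

The choice $\delta=s^{\theta/6}$ shows that $m(s,s)\le Cs^a$ for small $s$ and some $a\in(0,1]$. Taking $\delta=t^{a/2}$ in the definition of $\nu$ gives $\nu(t)\le Ct^{a^2/2}$. The claim follows with $\alpha=a^2/8$. ∎

## 4 General controls

We return to (P) and assume (2.1). The control can no longer absorb the linearization error, and the error in $\lambda$ is no longer proportional to that in $u$. We use three hypotheses.

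**(H1)** For every slope $\xi$ at $y^*$ the operator $A+\xi+B_1u^*:V\to L^2$ is injective.

**(H2)** $\lambda^*$ is the only $\lambda\in W$ with
$$(A^*+\xi^*+B_1u^*)\lambda=z-y^*\ \text{ a.e. on }\Omega\setminus Z,\qquad B_0^*\lambda-B_1^*(y^*\lambda)\in\partial F_2(u^*).$$

**(H3)** There is $\delta\in(0,1]$ such that $m(2\delta,s)\le Cs$ for $0\le s\le\epsilon$.

From now on $\delta$ is fixed, and constants may depend on it.

Hypothesis (H2) is an analogue of the usual constraint qualifications for complementarity constraints [SS]. By Lemma 4.1 below it follows from (H1) if $|Z|=0$. This is the case for the equation $-\mu\Delta y+|y|+uy=f$ of [IK, Example 4.3] whenever $f\ne0$ a.e.

It also follows from (H1) if $A=-\Delta$, $B_0=I$, $B_1=0$ and $F_2(u)=\int j(u)$, with $j$ differentiable at the values of $u^*$ a.e. on $Z$. Indeed, the difference $p$ of two solutions then vanishes on $Z$. Hence $\Delta p=0$ a.e. on $Z$, and $(A+\xi^*)p=0$ on all of $\Omega$.

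Hypothesis (H3) says nothing about the set $\{\varsigma\lambda^*>2\delta\}$. There $Z$ and the nearby level sets are arbitrary, and $\xi^*$ may lie on the boundary of $\partial g(y^*)$.

### 4.1 Propagation of the linearization error

This subsection uses (H3) but neither (H1) nor (H2). By (2.6) there is $K$ such that, in the notation of Lemma 2.1,

$$\delta\|R\|_1\le(\mu,R)+K(|x-x^*|^2+|\hat x-x^*|^2)\qquad\text{if }\|\mu-\lambda^*\|_\infty\le\delta.\tag{4.1}$$

Taking $\hat x=x^*$ shows that $\Gamma(x)=\Lambda(x)+K|x-x^*|^2$ is nonnegative on $U_\epsilon$. We measure the error of the $n$-th iterate by

$$\sigma_n=|e_n|^2+\sup_{x\in U_\epsilon\cap\operatorname{dom}F}\Big\{\|R_n(x)\|_1-\frac2\delta\Gamma(x)-\frac12\|E(x)\|_1\Big\}.$$

The definition gives

$$|e_n|^2+\|R_n(x^*)\|_1\le\sigma_n,\qquad\|E(x)\|_1\le2\sigma_n+\frac4\delta\Gamma(x)\quad\text{if }x\in U_\epsilon,\ \ell_n(x)=0.\tag{4.2}$$

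By (4.1) and (2.4) we have $\delta\|R_0(x)\|_1\le\Gamma(x)+C(|e_0|+\zeta_0)$. Hence

$$\sigma_0\le C(|e_0|+\zeta_0).\tag{4.3}$$

**Proposition 4.1.** *Assume (H3). Let $x_n,x_{n+1}\in U_\epsilon$ satisfy $\ell_n(x_{n+1})=0$ and (2.3). If $q_n=\|p_n\|_\infty+\|p_{n+1}\|_\infty\le\delta/8$, then*

$$\sigma_{n+1}+\Gamma(x_{n+1})\le C\big(q_n\sigma_n+|e_{n+1}|^2\big).$$

*Proof.* Let $x\in U_\epsilon\cap\operatorname{dom}F$. We have $G_n(x-x_{n+1})=\ell_n(x)=E(x)-R_n(x)$. So (2.3) and the convexity of $F$ give

$$\begin{aligned}(\lambda_n,R_{n+1}(x))&\le L(x,\lambda_n)-L(x_{n+1},\lambda_n)+(\lambda_{n+1}-\lambda_n,\ell_n(x))\\&=\Lambda(x)-\Lambda(x_{n+1})+(p_{n+1},E(x))-(p_n,E(x_{n+1}))-(p_{n+1}-p_n,R_n(x)).\end{aligned}$$

Applying (4.1) with $\mu=\lambda_n$ and $\hat x=x_{n+1}$, we find

$$\delta\|R_{n+1}(x)\|_1+\Gamma(x_{n+1})\le\Gamma(x)+2K|e_{n+1}|^2+q_n\big(\|E(x)\|_1+\|E(x_{n+1})\|_1+\|R_n(x)\|_1\big).$$

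We estimate $\|E(x_{n+1})\|_1$ by (4.2) and $\|R_n(x)\|_1$ by the definition of $\sigma_n$. Since $q_n\le\delta/8$ and $\Gamma\ge0$, this yields

$$\delta\Big(\|R_{n+1}(x)\|_1-\frac2\delta\Gamma(x)-\frac12\|E(x)\|_1\Big)+\frac12\Gamma(x_{n+1})\le3q_n\sigma_n+2K|e_{n+1}|^2.$$

It remains to take the supremum over $x$. ∎

Thus, along the iteration, the linearization error is of second order in $L^1$, although $E$ is not differentiable.

### 4.2 Multipliers and feasibility

Let $\Xi_t$ be the set of measurable $\xi$ with $\xi\in\operatorname{conv}\partial g([y^*-t,y^*+t])$ a.e. Let $\omega(t)$ be the supremum of $\|\lambda-\lambda^*\|_\infty$ over all $\lambda\in L^2$ which satisfy

$$0\in\partial F(x)+G(x,\xi)^*\mu+G(\hat x,\hat\xi)^*(\lambda-\mu)+(w,\cdot)_0\tag{4.4}$$

for some $x,\hat x\in U_t$, $\xi,\hat\xi\in\Xi_t$, $|w|\le t$ and $\|\mu-\lambda^*\|_\infty\le\delta$. Here $(\cdot,\cdot)_0$ is the inner product associated with $|\cdot|_0$.

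**Lemma 4.1.** *Assume (H1). For small $t$, $x\in U_t$ and $\xi\in\Xi_t$, the operators $A+\xi+B_1u:V\to L^2$ and $A^*+\xi+B_1u:W\to L^2$ have uniformly bounded inverses. If (H2) also holds, then $\omega(t)\to0$ as $t\to0$.*

*Proof.* Suppose that $\|h_j\|_V=1$ and $(A+\xi_j+B_1u_j)h_j\to0$ along a sequence $t_j\to0$. For a subsequence, $h_j\to h$ in $L^\infty$ and weakly in $V$, and $\xi_j$ converges weakly to a slope at $y^*$. By (H1), $h=0$. Then $Ah_j\to0$, which is a contradiction. So the first operator is uniformly bounded below.

Both operators are compact perturbations of isomorphisms. Hence the first is onto, and the second is injective and therefore onto. The bound for its inverse follows by duality and Ehrling's lemma.

The two components of (4.4) are

$$(A^*+\hat\xi+B_1\hat u)\lambda=z-y-w_y+\big(\hat\xi-\xi+B_1(\hat u-u)\big)\mu,$$

$$B_0^*\lambda-B_1^*\big(\hat y\lambda+(y-\hat y)\mu\big)-w_u\in\partial F_2(u).$$

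By the first part, $\lambda$ is bounded in $W$. Along any sequence $t_j\to0$, a subsequence of the $\lambda_j$ converges in $L^\infty$ and weakly in $W$. Off $Z$ both $\xi_j$ and $\hat\xi_j$ tend to $\xi^*$ pointwise, and the graph of $\partial F_2$ is closed. So the limit solves the system in (H2) and equals $\lambda^*$. ∎

The next lemma is an exact penalty argument. An $\ell^1$ relaxation of the linearized constraint is used algorithmically in [FS].

**Lemma 4.2.** *Assume (H1)–(H3). There are $M,C_1\ge1$ such that, with $\bar\omega(t)=t+\omega(C_1t)$, the following holds for all small $t\ge0$. Let $\ell$ be either $E$ or its linearization at a point of $U_t$ with some slope. Let $\|\mu-\lambda^*\|_2\le t$ and $\|\mu-\lambda^*\|_\infty\le\delta$, and set*

$$P(x)=L(x,\mu)+\eta\|\ell(x)\|_1+M\|\ell(x)\|_2^2,\qquad\eta=\bar\omega(t)+\|\mu-\lambda^*\|_\infty.$$

*If $\bar x\in U_t$ and $P(\bar x)\le F^*+t^2$, then there is $\tilde x\in U_{C_1t}$ with*

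$$\ell(\tilde x)=0,\qquad L(\tilde x,\mu)+M|\tilde x-\bar x|_0^2\le P(\bar x).$$

*Proof.* For $t=0$ take $\tilde x=x^*$. Let $t>0$. Solving for $A(y-y^*)$ and using Ehrling's lemma, we have

$$|x-x^*|\le C\big(\|\ell(x)-\ell(x^*)\|_2+|x-x^*|_0\big)\qquad\text{on }U_\epsilon.\tag{4.5}$$

Moreover $\|\ell(x^*)\|_2\le Ct$. Since $\Gamma\ge0$, we also have

$$L(x,\mu)\ge F^*-K|x-x^*|^2-Ct|x-x^*|.$$

Mollify $g$ with radius $1/j$ in $L$, and also in $\ell$ if $\ell=E$. Denote the results by $\ell^j$ and $P^j$. They converge uniformly on $U_\epsilon\cap\operatorname{dom}F$.

Let $x^j$ minimize $P^j(x)+M|x-\bar x|_0^2$ over $U_\epsilon$. For large $j$, comparison with $\bar x$ gives

$$M\|\ell(x^j)\|_2^2+M|x^j-\bar x|_0^2\le2t^2+K|x^j-x^*|^2+Ct|x^j-x^*|.$$

If $M$ is large enough, (4.5) implies $|x^j-x^*|\le Ct$. In particular $x^j$ is an interior point of $U_\epsilon$.

The optimality condition at $x^j$ has the form (4.4), with $w=2M(x^j-\bar x)$ and $\lambda=\mu+\varphi$. Here $\varphi$ is a subgradient of $\eta\|\cdot\|_1+M\|\cdot\|_2^2$ at $\ell^j(x^j)$. For a suitable $C_1$ and large $j$, the data of this inclusion are admissible in the definition of $\omega(C_1t)$. Therefore

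$$\|\varphi\|_\infty\le\omega(C_1t)+\|\mu-\lambda^*\|_\infty<\eta.$$

But $|\varphi|\ge\eta$ wherever $\ell^j(x^j)\ne0$. Hence $\ell^j(x^j)=0$, and any weak limit point $\tilde x$ of $(x^j)$ has the asserted properties. ∎

We apply the lemma with $\ell=E$, $\mu=\lambda^*$, $\bar x=x$ and $t=|x-x^*|$. Either $P(x)-F^*>t^2$, or by (QG)

$$P(x)-F^*\ge\kappa|\tilde x-x^*|^2+M|\tilde x-x|_0^2\ge\tfrac12\min(\kappa,M)\,|x-x^*|_0^2.$$

In both cases, using (4.5) in the second, we obtain for $x$ near $x^*$

$$|x-x^*|^2\le C\Big(\Lambda(x)+\bar\omega(|x-x^*|)\,\|E(x)\|_1+(M+1)\|E(x)\|_2^2\Big).\tag{4.6}$$

### 4.3 Convergence

**Theorem 4.1.** *Assume (QG), (2.1) and (H1)–(H3). For every sufficiently small $\rho$ there is $\tau>0$ with the following property. If $|e_0|+\|p_0\|_\infty+\zeta_0\le\tau$, the algorithm is well defined, the move limit is never active, and*

$$|e_n|^2\le\sigma_n,\qquad\sigma_{n+1}\le C\pi_n\sigma_n,\qquad\pi_n:=\bar\omega\big(\sqrt{\sigma_n}+\|p_n\|_2\big)+\|p_n\|_\infty\to0.$$

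*In particular $x_n\to x^*$ R-superlinearly in $X$, and $\lambda_n\to\lambda^*$ in $L^\infty$.*

*Proof.* Suppose that $\pi_n$ is small, and note that $|e_n|\le\pi_n$. We use Lemma 4.2 with $\ell=\ell_n$, $\mu=\lambda_n$, $\bar x=x^*$ and $t=\sqrt{\sigma_n}+\|p_n\|_2$, so that $\eta=\pi_n$. Since $\ell_n(x^*)=-R_n(x^*)$, estimates (4.2) and (2.5) give

$$P(x^*)\le F^*+C\pi_n\sigma_n\le F^*+t^2.$$

Thus (2.2) has a feasible point with cost at most $F^*+C\pi_n\sigma_n$. Hence $x_{n+1}$ exists, and

$$\Lambda(x_{n+1})\le C\pi_n\sigma_n+\pi_n\|E(x_{n+1})\|_1.$$

Let $s=|e_{n+1}|\le2\rho$. We insert the last estimate in (4.2) and absorb the term containing $E(x_{n+1})$. Together with (2.5) this gives

$$\|E(x_{n+1})\|_1\le C(\sigma_n+s^2),\qquad\|E(x_{n+1})\|_2^2\le C(\pi_n+s)(\sigma_n+s^2).$$

Now (4.6) yields

$$s^2\le C\big(\pi_n+\bar\omega(s)\big)(\sigma_n+s^2).\tag{4.7}$$

For small $\rho$ and $\pi_n$ the first factor, including $C$, is at most $\frac12$. Then $s^2\le\sigma_n$, so $\bar\omega(s)\le\pi_n$ and $s^2\le C\pi_n\sigma_n$.

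In particular the move limit is inactive, and Step 3 can be carried out by Lemma 4.1. Since (2.3) is of the form (4.4),

$$\|p_{n+1}\|_\infty\le\omega(\sqrt{\sigma_n})\le\pi_n.$$

Proposition 4.1 now gives $\sigma_{n+1}\le C\pi_n\sigma_n$.

If $\tau$ is small, (4.3) and induction show that $\sigma_{n+1}\le\sigma_n/2$ and $\|p_{n+1}\|_\infty\le\omega(\sqrt{\sigma_0})$, so that $\pi_n$ stays small. Finally, $\sigma_n\to0$ implies $\|p_n\|_\infty\to0$ and $\pi_n\to0$. ∎

**Remark 4.1.** Global solutions of (2.2) are not needed under a monotonicity condition of the type used in [IK, (3.7)]. In addition to the hypotheses of Theorem 4.1, suppose that

$$\langle\phi,x-x^*\rangle+(\lambda^*,G(x,\xi)(x-x^*))+C\|E(x)\|_2^2\ge\kappa|x-x^*|^2$$

for all $x\in U_\epsilon$, all $\phi\in\partial F(x)$ and all slopes $\xi$ at $y$. Let $x_{n+1}$ be any feasible point of (2.2) which satisfies (2.3). Then $\|p_{n+1}\|_\infty\le\omega(2\rho)$, so Proposition 4.1 applies. At $x=x_{n+1}$, with $\phi$ and $\xi$ from (2.3), the first two terms add up to

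$$-\big(p_n,E(x_{n+1})+R_{n+1}(x^*)\big)-\big(p_{n+1}-p_n,R_n(x^*)\big).$$

By Proposition 4.1 and (4.2), this is at most $Cq_n(\sigma_n+s^2)$. We arrive at (4.7) with $q_n$ added to the first factor. As before $s^2\le\sigma_n$, hence $q_n\le2\pi_n$, and the proof continues unchanged.

For distributed control, Proposition 4.1 gives an explicit order.

**Theorem 4.2.** *Assume (QG) and (H3) for problem (1.1). Then Theorem 3.1 applies, $\sigma_n\to0$, and for all large $n$*

$$|e_n|^2\le\sigma_n,\qquad\sigma_{n+1}\le C\sigma_n^{1+2/(d+4)},\qquad\sigma_{n+3}\le C\sigma_n^2.$$

*Hypothesis (H3) holds if $y^*\in C^1(\bar\Omega)$ and there is no point of $\bar\Omega$ at which $y^*\in\{c_1,\dots,c_k\}$, $\nabla y^*=0$ and $\lambda^*=0$ simultaneously.*

*Proof.* Since (H3) implies $m(0,0)=0$, Theorem 3.1 applies. By (3.4), $p_n$ is bounded in $H^2\subset L^\infty$ for $n\ge1$. Using (3.4) again, $Ap_n$ is bounded in $L^\infty$ for $n\ge2$. The identity $p=e^{-tA}p+\int_0^te^{-sA}Ap\,ds$ and the standard heat kernel bound give

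$$\|p\|_\infty\le Ct^{-d/4}\|p\|_2+t\|Ap\|_\infty\qquad(0<t\le1).$$

Hence $q_n\le Ct_n^{4/(d+4)}\to0$.

For large $n$ we have $|e_{n+1}|\le|e_n|$. Then Proposition 4.1 and (4.2) give $\|R_n(x)\|_1\le C\sigma_n$ for $x=x^*$ and $x=x_{n+1}$. By (3.1), (3.3) and (2.5),

$$|e_{n+1}|^2\le C(\|p_n\|_\infty+|e_n|)\,\sigma_n.$$

Another application of Proposition 4.1 yields $\sigma_{n+1}\le Ct_n^{4/(d+4)}\sigma_n$. The estimates follow, because $t_n\le C\sqrt{\sigma_n}$ and $(9/7)^3>2$.

Under the last assumption of the theorem, $\nabla y^*$ is bounded away from zero on $N_s\cap\{|\lambda^*|\le2\delta\}$ for small $\delta$ and $s$. So this set has measure $O(s)$, and (3.5) covers the remaining set $N_s\cap\{\varsigma\lambda^*<-2\delta\}$. ∎

## 5 Examples

In all examples $A=-\Delta$ with Neumann conditions, $B_0=I$ and $B_1=0$.

**Example 5.1** (Arbitrary level sets). Let $g(t)=2t+|t|$ and $\beta=1$. Choose any $y^*\in V$ and any slope $\xi^*$ at $y^*$, and set

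$$u^*=\lambda^*=1,\qquad z=y^*+\xi^*,\qquad f=-\Delta y^*+g(y^*)-1.$$

Then (2.1) holds and $\Lambda(x)\ge\frac12|x-x^*|_0^2$, which gives (QG) by (4.5). Moreover $m(\delta,s)=0$ for $\delta<1$ and $s\le\epsilon$. So Theorem 4.2 applies, and the subproblems are eventually convex. The set $Z$ can be any compact subset of $\Omega$.

For $f=-1$, the optimal state is $y^*=0$ for every target with $1\le z\le3$. The degeneracy therefore persists under perturbations of $z$. The first order SP method [IK, Algorithm 1] fails here. Take $z=\frac32$, constant iterates and $\xi_n=2+\operatorname{sgn}y_n$. Its subproblem has the solution $\bar y=(z-\xi_n)/(1+\xi_n^2)$, and $|\bar y|\ge\frac1{10}$. Hence $y_{n+1}=(1-\alpha)y_n+\alpha\bar y$ cannot converge to $y^*$ for any fixed $\alpha\in(0,1]$.

**Example 5.2** (No order for general controls). In Example 5.1 let $\Omega=(0,1)$. Let $y^*$ be smooth, negative on $(0,1]$, equal to $-e^{-1/t}$ near $t=0$, and constant near $t=1$. With free control the order is at least $7/5$, by Theorem 4.2.

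Now let $F_2$ be the indicator function of $\{u^*\}$. The hypotheses of Theorem 4.1 hold, and Step 2 becomes the semi-smooth Newton method [HIK] for the state equation:

$$(A+\xi_n)(y_{n+1}-y^*)=R_n(x^*).$$

Here $R_n(x^*)\ge0$, and $R_n(x^*)=2|y^*|$ where $y_n>0$. Since $1\le\xi_n\le3$, the Green's functions have a uniform positive lower bound. Start from $y_0=y^*+a_0$ with a small constant $a_0>0$, and put $a_n=\min(y_n-y^*)$. Using $\int_0^te^{-1/s}ds\ge\frac13t^2e^{-1/t}$, we find for some $c>0$

$$a_{n+1}\ge c\int_{\{|y^*|<a_n\}}|y^*|\ \ge\ \frac{c\,a_n}{3(\log a_n)^2}.$$

Thus $a_n\ge e^{-Cn\log n}$ for $n\ge2$. No order greater than one can therefore be asserted in Theorem 4.1. At the same state, the method for the control problem has a higher order than Newton's method for its constraint.

**Example 5.3** (Cycling without (A)). Let $\Omega=(0,1)$, $g(t)=|t|$, $z=f=0$ and $\beta=1$. Then $x^*=0$ and $\lambda^*=0$, and (QG) holds by (4.5). For small $t>0$ consider the constant functions

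$$y_n=(-1)^nt,\qquad u_n=\lambda_n=-t,\qquad\xi_n=(-1)^n.$$

The constraint in (2.2) is $u=-y''+\xi_ny$. The eigenvalues $j^2\pi^2\pm1$ of this operator have modulus at least one, so $\|u\|_2\ge\|y\|_2$. The cost in (2.2) is therefore at least

$$\int_0^1\big(y^2-t(|y|-\xi_ny)\big)\ge-t^2,$$

and the value $-t^2$ is attained only for $y=-\xi_nt$, $u=-t$. Condition (2.3) then gives $\lambda_{n+1}=-t$ and $\xi_{n+1}=-\xi_n$. So the algorithm cycles from starting points arbitrarily close to the solution, with $\zeta_0=0$. Hypothesis (A) cannot be omitted from Theorem 3.1.
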